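# Randomized Block Kaczmarz with Two Pavings: Solving Least Squares without the Largest Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block Kaczmarz methods usually draw their blocks from one fixed partition, or paving, of the matrix. We show that one paving cannot in general remove even the largest singular value from the convergence rate, whereas two pavings remove the $k$ largest. Every matrix has two row pavings and two column pavings, with blocks of size at most $12k$, on which the double block Kaczmarz method converges to the least squares solution at the rate of volume sampling, up to a squared logarithm. This factor is necessary for any fixed number of pavings. With momentum it disappears, and each digit of accuracy costs $O(1+\bar\kappa_k)$ epochs, where $\bar\kappa_k$ is a root mean square condition number that omits the $k$ largest singular values. These results need no assumption on rank, consistency or row norms, and the matrix is never transformed. For incoherent matrices we attain the volume sampling rate by uniform sampling, without momentum or logarithms.

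## 1. Introduction

The Kaczmarz method solves a linear system $Ax=b$ by projecting onto one equation at a time. Let $A$ be a nonzero real $n\times d$ matrix with rows $a_1,\dots,a_n$ and nonzero singular values $\sigma_1\ge\dots\ge\sigma_r=\sigma$, and put $\kappa=\sigma_1/\sigma$. Strohmer and Vershynin [SV09] proved that, on a consistent system, random row selection reduces the expected squared error by a constant factor every $\|A\|_F^2/\sigma^2$ steps.

The block method projects onto a set $\tau$ of equations at once. This multiplies the error by $I-P_\tau$, where $A_\tau$ consists of the rows in $\tau$ and $P_\tau=A_\tau^\dagger A_\tau$. If the blocks are fixed in advance, each must be factored only once. We measure a family of blocks as follows.

**Definition.** A *paving* of $A$ is a partition of its rows. An *$m$-fold paving* is the collection of blocks of $m$ pavings. Weights $w_\tau\ge0$ on a collection of blocks are *admissible* if
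$$\sum_\tau w_\tau P_\tau\succeq A^\dagger A .$$
We write $N(w)=\sum_\tau w_\tau$ and $W(w)=\sum_\tau\sqrt{w_\tau}$. Both are at least one. A *column paving* of $A$ is a paving of $A^*$.

Sampling $\tau$ with probability $w_\tau/N(w)$ contracts the expected squared error by $1-1/N(w)$. Conversely, given sampling probabilities $\pi$, let $\gamma$ be the least eigenvalue of $\mathbb EP_\tau$ on the row space. If $\gamma>0$, then $\pi/\gamma$ is admissible. An initial error $e_0$ along the corresponding eigenvector gives $\mathbb E\|e_T\|^2\ge\|\mathbb Ee_T\|^2=(1-\gamma)^{2T}\|e_0\|^2$. Thus the least possible $N(w)$ determines the best worst-case convergence exponent of a family of blocks, up to a factor of two.

### 1.1 The double block Kaczmarz method

Needell, Zhao and Zouzias [NZZ15] combined the paving analysis of [NT14] with the extended Kaczmarz method of [ZF13]. Their method uses one row paving and one column paving, both with well-conditioned blocks, and converges to $x_{LS}=A^\dagger b$. Their bound for the row step corresponds to $N=O(a_r\kappa^2\log(1+n))$, where $a_r$ is the ratio of the extreme squared row norms.

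They note that their bounds show no gain per epoch over single rows. With well-conditioned blocks this is unavoidable. If $A_\tau A_\tau^*\succeq\alpha I$ for all blocks of a paving, then $\sum_\tau P_\tau\preceq A^*A/\alpha$. We therefore place no condition on the spectra of the blocks.

### 1.2 Volume sampling

Much better rates are known when a fresh block is allowed at every step. Put
$$\lambda_k(A)=\frac1k\sum_{i>k}\sigma_i^2,\qquad \bar\kappa_k=\Big(\frac1r\sum_{i>k}\frac{\sigma_i^2}{\sigma^2}\Big)^{1/2}\le\frac{\sigma_{k+1}}{\sigma}.$$
If $\tau$ is drawn with probability proportional to $\det(A_\tau A_\tau^*/\lambda)$, then [DKM20, MDK20]
$$\mathbb EP_\tau=A^*A(A^*A+\lambda I)^{-1}.\tag{1}$$
For $\lambda=\lambda_k$ the expected block size is below $2k$, and $N=1+\lambda_k/\sigma^2$. The $k$ largest singular values have disappeared from the rate. Efficient methods of this kind first mix the rows by a random transform [DY24, DLNR25, DNRY25].

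### 1.3 Contribution

We determine how much of this gain fixed pavings can deliver. Our main result, Theorem 2, gives every matrix a twofold paving with blocks of at most $12k$ rows, and admissible weights $w,w'$ with
$$N(w)\le1+O\Big(\frac{\lambda_k}{\sigma^2}\log^2\frac nk\Big),\qquad W(w')\le1+11\,\frac nk\,\bar\kappa_k .$$
The quantity $W$ governs the method with momentum. Both bounds are optimal up to constants in the worst case.

The number two is also optimal. A single paving is limited by $\sigma_1$ whenever the rows are independent and the leading left singular vector is spread out (Theorem 7). Applied to $A^*$, this limits the column step of both algorithms in [NZZ15], whatever paving they are given.

### 1.4 Organization

Section 2 bounds two least squares solvers in terms of $N$ and $W$. Section 3 constructs the pavings, Section 4 treats uniform sampling, and Section 5 proves the lower bounds. Sections 6 and 7 summarize the results and discuss related work. Two intermediate results are proved in the appendix. Arithmetic is exact throughout, and $\|\cdot\|$ is the Euclidean or spectral norm.

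## 2. The Weighted Double Block Kaczmarz Method

Fix row blocks with admissible weights $w$ and column blocks with admissible weights $\bar w$. Write $A^\tau$ for the submatrix of columns in $\tau$, and put $b_R=Ax_{LS}$ and $b_\perp=b-b_R$. The first algorithm is that of [NZZ15], with nonuniform sampling.

> **Algorithm 1.** Set $x_0=0$ and $z_0=b$. For $t=1,\dots,T$:
>
> 1. Independently draw a column block $\tau$ with probability $\bar w_\tau/N(\bar w)$ and a row block $\upsilon$ with probability $w_\upsilon/N(w)$.
> 2. Set $z_t=z_{t-1}-A^\tau(A^\tau)^\dagger z_{t-1}$.
> 3. Set $x_t=x_{t-1}+A_\upsilon^\dagger\big((b-z_t)_\upsilon-A_\upsilon x_{t-1}\big)$.

The second runs the two projections one after the other, with momentum.

> **Algorithm 2.** Compute $z=\mathrm{Project}(A^*,0,b,\bar w,T_1)$ and output $x=\mathrm{Project}(A,b-z,0,w,T_2)$.
>
> The procedure $\mathrm{Project}(B,c,y,w,T)$ sets $\theta=1/W(w)$ and $v=y$, repeats the following steps $T$ times, and returns $y$.
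>
> 1. Draw $\tau$ with probability $\theta\sqrt{w_\tau}$.
> 2. Set $u=(y+\theta v)/(1+\theta)$ and $g=B_\tau^\dagger(B_\tau u-c_\tau)$.
> 3. Set $y\leftarrow u-g$ and $v\leftarrow(1-\theta)v+\theta u-\sqrt{w_\tau}\,g$.

**Theorem 1.** *(a) Let $\rho=1-1/\max\{N(w),N(\bar w)\}$, and let $\alpha$ be the least nonzero squared singular value of any row block. Algorithm 1 satisfies*
$$\mathbb E\|x_T-x_{LS}\|^2\le\rho^T\big(\|x_{LS}\|^2+T\|b_R\|^2/\alpha\big).$$
*(b) Let $0<\varepsilon\le1$. If $T_1\ge W(\bar w)\log(18\kappa^2/\varepsilon^2)$ and $T_2\ge W(w)\log(18/\varepsilon^2)$, then Algorithm 2 satisfies $\mathbb E\|x-x_{LS}\|^2\le\varepsilon^2\|x_{LS}\|^2$.*

*Proof.* (a) We follow [NZZ15]. The vector $z_t-b_\perp$ stays in the range of $A$, so admissibility gives $\mathbb E\|z_t-b_\perp\|^2\le\rho^t\|b_R\|^2$. The error $e_t=x_t-x_{LS}$ stays in the row space, and
$$e_t=(I-P_\upsilon)e_{t-1}-A_\upsilon^\dagger(z_t-b_\perp)_\upsilon .$$
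The two terms are orthogonal. Hence $\mathbb E\|e_t\|^2\le\rho\,\mathbb E\|e_{t-1}\|^2+\rho^t\|b_R\|^2/\alpha$, and the claim follows by induction.

(b) We first analyze Project on a consistent system $By=c$, by the usual argument for accelerated coordinate descent with square root sampling [AQRY16, NS17]. Let $y_\star$ be the solution nearest to the initial point $y_0$, and translate so that $y_\star=0$. All iterates then lie in the row space of $B$, and $g=P_\tau u$. On that space $G=\sum_\tau w_\tau P_\tau\succeq I$. Put
$$\Psi=\|y\|^2+v^*G^{-1}v,\qquad v'=(1-\theta)v+\theta u .$$
We use three facts:

- $\mathbb E[\sqrt{w_\tau}\,g]=\theta Gu$.
- $w_\tau g^*G^{-1}g\le\|g\|^2$, because $w_\tau P_\tau\preceq G$.
- $\|u-g\|^2=\|u\|^2-\|g\|^2$.

Together with convexity, they show that the next value $\Psi^+$ satisfies
$$\mathbb E\Psi^+\le\|u\|^2+(1-\theta)v^*G^{-1}v+\theta\|u\|^2-2\theta\langle u,v'\rangle .$$
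Since $\theta v=(1+\theta)u-y$, we have $\theta\langle u,v'\rangle=\|u\|^2-(1-\theta)\langle u,y\rangle$. Therefore
$$\mathbb E\Psi^+\le(1-\theta)\big(v^*G^{-1}v+2\langle u,y\rangle-\|u\|^2\big)\le(1-\theta)\Psi .$$
After $T$ steps, $\mathbb E\|y-y_\star\|^2\le2e^{-\theta T}\|y_0-y_\star\|^2$.

In the first call $y_\star=b_\perp$, and its output satisfies $b-z\in\operatorname{range}(A)$. So the second system is consistent, with target $\tilde x=A^\dagger(b-z)$. Since $\|\tilde x-x_{LS}\|\le\|z-b_\perp\|/\sigma$ and $\|b_R\|\le\sigma_1\|x_{LS}\|$,
$$\mathbb E\|\tilde x-x_{LS}\|^2\le\tfrac{\varepsilon^2}{9}\|x_{LS}\|^2,\qquad \mathbb E\|x-\tilde x\|^2\le\tfrac{\varepsilon^2}{9}\,\mathbb E\|\tilde x\|^2 .$$
The triangle inequality in $L^2$ completes the proof. $\square$

## 3. Obtaining Twofold Pavings

**Theorem 2.** *Let $A$ be any nonzero matrix, let $k\ge1$, and put $h=\max\{0,\lceil\log_2(n/4k)\rceil\}$. Then $A$ has a twofold paving, with blocks of at most $12k$ rows, that carries admissible weights $w$ and $w'$ satisfying*
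$$N(w)\le1+\frac{4h^2\lambda_k}{\sigma^2},\qquad W(w')\le1+\frac{11}{\sigma}\sqrt{\frac{n\lambda_k}{k}} .$$

The idea is that the projections of a vector onto two overlapping blocks agree on the shared rows. If those rows represent a much larger set of rows, the projections nearly agree on the whole set. The following lemma, proved in the appendix, supplies the representatives.

**Lemma 3.** *Every matrix $B$ has a set $R$ of at most $4k$ rows such that $\|B(I-B_R^\dagger B_R)\|^2\le\lambda_k(B)$.*

*Proof of Theorem 2.* **The tree.** We build a binary tree whose nodes $\nu$ carry sets $R_\nu\subseteq S_\nu\subseteq[n]$ and numbers $\mu_\nu\ge0$. The root $o$ has $S_o=[n]$.

If $|S_\nu|\le4k$, then $\nu$ is a leaf, $R_\nu=S_\nu$ and $\mu_\nu=0$. Otherwise let $\mu_\nu=\lambda_k(A_{S_\nu})$. Obtain $R_\nu$ by applying Lemma 3 to $A_{S_\nu}$, and enlarge it within $S_\nu$ to exactly $4k$ rows. Divide $S_\nu\setminus R_\nu$ arbitrarily between two children, giving each at most $|S_\nu|/2$ rows. In both cases
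$$\|A_{S_\nu}(I-P_{R_\nu})\|^2\le\mu_\nu .\tag{2}$$

The sets $R_\nu$ partition $[n]$, and every node that is not a leaf has depth less than $h$. The number $k\lambda_k(A_S)$ is the minimum of $\sum_{i\in S}\operatorname{dist}(a_i,V)^2$ over subspaces $V$ of dimension at most $k$. It is therefore monotone and superadditive in $S$. This gives
$$\sum_{\nu'\text{ child of }\nu}\mu_{\nu'}\le\mu_\nu,\qquad\text{and hence}\qquad\sum_{\operatorname{depth}\nu=j}\mu_\nu\le\lambda_k\quad\text{for every }j.\tag{3}$$

**The pavings.** Let $\tau_\nu$ be the union of $R_\nu$ and the sets $R_{\nu'}$ of its children, so that $|\tau_\nu|\le12k$. The blocks $\tau_\nu$ of even depth form one paving. The blocks of odd depth, together with $R_o$, form the other.

**The main inequality.** Fix $x\in\mathbb R^d$ and put
$$z_\nu=P_{\tau_\nu}x,\qquad q_j^2=\sum_{\operatorname{depth}\nu=j}\mu_\nu\|z_\nu\|^2 .$$
Note that $q_j=0$ for $j\ge h$. Let $\nu^-$ be the parent of $\nu$. Both $\tau_\nu$ and $\tau_{\nu^-}$ contain $R_\nu$, so $A_{R_\nu}z_\nu=A_{R_\nu}x=A_{R_\nu}z_{\nu^-}$. Thus $P_{R_\nu}(z_\nu-z_{\nu^-})=0$, and (2) yields
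$$\|A_{S_\nu}(z_\nu-z_{\nu^-})\|\le\sqrt{\mu_\nu}\,\big(\|z_\nu\|+\|z_{\nu^-}\|\big).$$

For $j\ge1$ define $g_j\in\mathbb R^n$ to equal $A_{S_\nu}(z_\nu-z_{\nu^-})$ on $S_\nu$ for each node of depth $j$, and zero elsewhere. These sets are disjoint, so the last display and (3) give $\|g_j\|\le q_j+q_{j-1}$.

If $i\in R_\nu$, the $i$th coordinate of $\sum_jg_j$ telescopes along the path from $o$ to $\nu$. It equals $\langle a_i,z_\nu-z_o\rangle=\langle a_i,x-z_o\rangle$. Hence $A(x-z_o)=\sum_jg_j$. For any positive $c_0,\dots,c_{h-1}$ with sum at most one, the Cauchy–Schwarz inequality now gives
$$\|A(x-z_o)\|^2\le4\Big(\sum_{j<h}q_j\Big)^2\le4\sum_{j<h}\frac{q_j^2}{c_j}.\tag{4}$$

**The weights.** If $x$ is in the row space, so is $x-z_o$, and
$$\|x\|^2=\|z_o\|^2+\|x-z_o\|^2\le\|z_o\|^2+\frac4{\sigma^2}\sum_{j<h}\frac{q_j^2}{c_j}.$$
Give weight $4\mu_\nu/(c_j\sigma^2)$ to $\tau_\nu$ when $\nu$ has depth $j<h$, give all other blocks weight zero, and then add one to the weight of $\tau_o$. The display says that these weights are admissible. If $h=0$ we are done.

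The choice $c_j=1/h$, with (3), gives the bound on $N$.

For the bound on $W$, take $c_j=2^{j/3}/Z$ with $Z=\sum_{j<h}2^{j/3}$. There are at most $2^j$ nodes of depth $j$, so by (3) their values $\sqrt{\mu_\nu}$ sum to at most $\sqrt{2^j\lambda_k}$. Therefore
$$W\le1+\frac{2\sqrt{\lambda_k}}{\sigma}\sum_{j<h}\sqrt{\frac{2^j}{c_j}}=1+\frac{2\sqrt{\lambda_k}}{\sigma}Z^{3/2}.$$
Finally, $Z\le2^{h/3}/(2^{1/3}-1)$ and $2^h<n/(2k)$, so $2Z^{3/2}\le11\sqrt{n/k}$. $\square$

**Corollary 4.** *Let $A\ne0$ and $b$ be arbitrary, let $1\le k\le r$, and take the blocks and weights of Theorem 2 for $A$ and for $A^*$. Let $h$ be the larger of the two heights. Then Algorithm 1 converges with*
$$\rho\le1-\frac{\sigma^2}{\sigma^2+4h^2\lambda_k}.$$
*Once the block pseudoinverses are stored, Algorithm 2 attains $\mathbb E\|x-x_{LS}\|^2\le\varepsilon^2\|x_{LS}\|^2$ in*
$$O\big(nd\,(1+\bar\kappa_k)\log(2\kappa/\varepsilon)\big)$$
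*arithmetic operations.*

*Proof.* The first claim is Theorem 1(a). For the second, $\lambda_k=r\sigma^2\bar\kappa_k^2/k$ and $r\le\min\{n,d\}$. So $W\le1+11n\bar\kappa_k/k$ for the rows and $W\le1+11d\bar\kappa_k/k$ for the columns. A row step costs $O(kd)$ operations and a column step costs $O(kn)$. Apply Theorem 1(b). $\square$

**Remark.** The comparison with (1) holds across the whole spectrum. Diagonalizing $A^*A$ shows that, for $\Lambda>0$,
$$x^*A^*A(A^*A+\Lambda I)^{-1}x=\min_z\Big\{\|z\|^2+\frac{\|A(x-z)\|^2}{\Lambda}\Big\}.\tag{5}$$
Suppose $h\lambda_k>0$. Give each $\tau_\nu$ probability $\mu_\nu/(2h\lambda_k)$, and add the remaining probability, which is at least $1/2$, to $\tau_o$. Then (4) and (5) with $z=z_o$ give
$$\mathbb EP_\tau\succeq\tfrac12A^*A(A^*A+4h^2\lambda_kI)^{-1}.$$

### 3.1 Implementation

The construction is deterministic and uses polynomially many arithmetic operations and singular value decompositions. Any positive lower bound may replace $\sigma$ in the weights and the estimates. The probabilities in the remark do not involve $\sigma$ at all. The stored pseudoinverses occupy $O(nd)$ entries.

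For a faster setup, Lemma 3 can be replaced by recursive ridge leverage score sampling [MM17]. With high probability this meets the same residual bound with $O(k\log n)$ rows. One estimates the left side of (2) from above, within a factor of two, by the power method. One then takes $\mu_\nu$ to be the larger of this estimate and the sum of the children's estimates. The proof is unchanged apart from constants and the larger blocks. The setup then costs $O(ndk)$ operations up to logarithms, about the same as factoring the blocks.

### 3.2 Comparison of Convergence Rates

We count the rows visited for a constant-factor reduction of the error in the row step. The single-row method visits $\|A\|_F^2/\sigma^2$. On a twofold paving the count is
$$O\Big(k+h^2\sum_{i>k}\frac{\sigma_i^2}{\sigma^2}\Big)\ \text{ without momentum},\qquad O(k+n\bar\kappa_k)\ \text{ with momentum}.$$
The gain per epoch is unbounded as the leading singular values grow.

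The dynamic range $a_r$ plays no role. In fact, admissibility is unaffected by rescaling rows. The row paving may therefore be built from $DA$, and the column paving from $AD'$, for any positive diagonal $D$ and $D'$. The algorithms still converge to the original $x_{LS}$.

The closest earlier bound is that of Kaczmarz++ [DNRY25]. It has a comparable epoch count up to logarithmic factors. It uses a randomized Hadamard transform, regularized projections, and a stored pool of blocks that covers the rows polylogarithmically many times. Corollary 4 uses the original rows, covers each twice, and loses no logarithm of the dimension. This comparison concerns the iteration. We claim no improvement in total time, including setup, over the recursive preconditioners of [DS25].

## 4. Pavings for Uniform Sampling

The probabilities in Section 3 are not uniform. If no row is much more important than the others, uniform sampling as in [NZZ15] suffices, and the factor $h^2$ disappears. Write $M=A^*A$ and $M_S=A_S^*A_S$.

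**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $\lambda>0$, let $p$ be a power of two with $4\le p\le cn$, and suppose that*
$$a_i^*(M+\lambda I)^{-1}a_i\le c/p\quad\text{for all }i.$$
*(a) There are two pavings, each with $p$ blocks of at most $2n/p$ rows, such that*
$$\frac1{2p}\sum_\tau P_\tau\succeq M(M+48\lambda I)^{-1}.$$
*(b) If also $a_i^*M^\dagger a_i\le c$ for all $i$, there is a single paving with $p$ blocks of at most $7n/p$ rows such that*
$$\frac1p\sum_\tau P_\tau\succeq M(M+\lambda I)^{-1}.$$

For $\lambda=\lambda_k$, the scores $a_i^*(M+\lambda I)^{-1}a_i$ average less than $2k/n$. We call $A$ *incoherent* if they are all $O(k/n)$. In that case blocks of size $O(k)$ give $N\le1+48\lambda_k/\sigma^2$.

We use the following theorem of Marcus, Spielman and Srivastava [MSS15b, Theorem 1.4]. If independent, finitely supported random vectors $\xi_i$ satisfy $\sum\mathbb E\xi_i\xi_i^*=I$ and $\mathbb E\|\xi_i\|^2\le\epsilon$, then some outcome has $\|\sum\xi_i\xi_i^*\|\le(1+\sqrt\epsilon)^2$. If only $\sum\mathbb E\xi_i\xi_i^*\preceq I$, padding with short deterministic vectors gives an outcome with
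$$\sum\xi_i\xi_i^*\preceq\sum\mathbb E\xi_i\xi_i^*+(2\sqrt\epsilon+\epsilon)I.\tag{6}$$
Repeated halving yields a standard consequence, whose proof we recall in the appendix.

**Lemma 6.** *Suppose $V=\sum_i\psi_i\psi_i^*\preceq I$ and $\|\psi_i\|^2\le\epsilon$. Let $q$ be a power of two with $q\epsilon\le1/225$. Then the indices can be partitioned into $q$ cells $E$, each satisfying $\|q\sum_{i\in E}\psi_i\psi_i^*-V\|\le15\sqrt{q\epsilon}$.*

*Proof of Theorem 5.* Take $c=10^{-6}$. Restrict to the row space, so that $M$ is invertible. Put $H=M+\lambda I$ and $\|y\|_H^2=y^*Hy$. The vectors
$$\psi_i=2^{-1/2}\big(H^{-1/2}a_i,\ n^{-1/2}\big)$$
satisfy $\sum\psi_i\psi_i^*\preceq I$ and $\|\psi_i\|^2\le c/p$.

Given blocks and a vector $x$, let $\bar z$ be the average of the $P_\tau x$, and put $\zeta_\tau=P_\tau x-\bar z$. Then
$$A_\tau\zeta_\tau=A_\tau(x-\bar z),\qquad \operatorname{avg}\|P_\tau x\|^2=\|\bar z\|^2+\operatorname{avg}\|\zeta_\tau\|^2 .$$
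By (5), it suffices to find blocks such that, for every $x$,
$$\|A(x-\bar z)\|^2\le\Lambda\operatorname{avg}\|\zeta_\tau\|^2,\tag{7}$$
with $\Lambda=48\lambda$ in (a) and $\Lambda=\lambda$ in (b).

(a) Lemma 6 gives $4p$ cells $E$ with $|E|\le n/(2p)$ and
$$\tfrac12H\preceq4pM_E+\lambda I\preceq\tfrac32H.\tag{8}$$
By [MSS15a] there is a 4-regular bipartite graph on $p+p$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt3$. On vectors of mean zero, its Laplacian has spectrum in $[1/2,8]$. Place one cell on each edge, and let the block of a vertex be the union of its four cells. Each side of the graph is then a paving.

If the cell $E$ joins $\tau$ and $\upsilon$, then $A_E(\zeta_\tau-\zeta_\upsilon)=0$. So (8) gives $\|\zeta_\tau-\zeta_\upsilon\|_H^2\le2\lambda\|\zeta_\tau-\zeta_\upsilon\|^2$. Summing over edges and using both spectral bounds,
$$\operatorname{avg}\|\zeta_\tau\|_H^2\le32\lambda\operatorname{avg}\|\zeta_\tau\|^2 .$$
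Each row lies in two blocks, and $M_\tau\preceq3H/(2p)$ by (8). Hence
$$\|A(x-\bar z)\|^2=\tfrac12\sum_\tau\|A_\tau\zeta_\tau\|^2\le\tfrac32\operatorname{avg}\|\zeta_\tau\|_H^2 ,$$
which proves (7).

(b) Apply Lemma 6 with $q=2$ to the vectors $M^{-1/2}a_i$. This splits the rows into sets $S'$ and $S''$ with $M_{S'},M_{S''}\succeq M/4$. Apply it again to the $\psi_i$ with $i\in S'$. We obtain cells $E'_1,\dots,E'_p$ of size at most $2n/p$ with
$$pM_{E'_t}+\lambda I\succeq M_{S'}-H/8+\lambda I\succeq H/8.\tag{9}$$

For $i\in S''$ choose independent uniform labels $t(i)\in[p]$, and put
$$\xi_i=\Big(\sqrt p\,\big(e_{t(i)}-\mathbf 1/p\big)\otimes\psi_i,\ M_{S''}^{-1/2}a_i\Big),$$
where $e_t$ is the $t$th standard basis vector. The first component has mean zero, so $\sum\mathbb E\xi_i\xi_i^*$ is block diagonal and at most $I$. Also $\|\xi_i\|^2\le5c$. By (6), some labeling satisfies
$$\sum_{i\in S''}\xi_i\xi_i^*=\begin{pmatrix}K&X\\X^*&I\end{pmatrix}\preceq(1+\delta)I,\qquad\delta=2\sqrt{5c}+5c .$$
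Since $K\succeq0$, this forces $\|X\|^2\le\delta(1+\delta)\le1/128$. Testing $K$ on $(e_t-e_{t'})\otimes(0,1)$ shows that each label is used at most $5n/p$ times. Let the $t$th block consist of $E'_t$ and the rows labeled $t$.

Stack the vectors $\sqrt{2/p}\,(H^{1/2}\zeta_t,0)$ into a vector $\hat\zeta$. Because $\sum_t\zeta_t=0$,
$$X^*\hat\zeta=\sum_{i\in S''}M_{S''}^{-1/2}a_i\langle a_i,\zeta_{t(i)}\rangle=M_{S''}^{1/2}(x-\bar z).$$
Using $M\preceq4M_{S''}$ and then (9), we get
$$\|A(x-\bar z)\|^2\le\tfrac1{16}\operatorname{avg}\|\zeta_t\|_H^2\le\tfrac12\Big(\|A(x-\bar z)\|^2+\lambda\operatorname{avg}\|\zeta_t\|^2\Big).$$
Rearranging gives (7). $\square$

If $c$ is replaced by $c/\log n$ in the hypotheses, the matrix Bernstein inequality shows that uniformly random cells satisfy (8) and the size bound with high probability. The pavings in (a) can then be chosen without looking at $A$.

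## 5. Limits of Matrix Pavings

We first show that one paving is not enough.

**Theorem 7.** *Let $A$ have linearly independent rows, and let $u$ be a unit left singular vector for $\sigma_1$. Suppose that every set of $js$ coordinates carries at most half of $\|u\|^2$. Then admissible weights on any single paving with blocks of at most $s$ rows satisfy*
$$W(w)^2\ge N(w)\ge\frac{\sigma_1^2}{4\sigma_{j+1}^2}.$$

*Proof.* The first inequality is immediate. Let $u_\tau$ agree with $u$ on $\tau$ and vanish elsewhere. Consider coefficients $\beta_\tau\in[-1,1]$ for which $y=\sum_\tau\beta_\tau u_\tau$ is orthogonal to the first $j$ left singular vectors. They form a nonempty polytope. At a vertex, all but at most $j$ coefficients equal $\pm1$, so
$$\sum_\tau|\beta_\tau|\,\|u_\tau\|^2\ge\tfrac12,\qquad\|A^*y\|\le\sigma_{j+1}.$$

Put $x_\tau=\beta_\tau A^*u_\tau$. Its component along the first right singular vector shows that $\|x_\tau\|\ge\sigma_1|\beta_\tau|\,\|u_\tau\|^2$.

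The rows are independent and the blocks are disjoint. Hence some $x$ in the row space has $P_\tau x=x_\tau/\|x_\tau\|$ for every $\tau$, where $0/0=0$. Admissibility gives $\|x\|^2\le N(w)$, and so
$$\frac{\sigma_1}{2}\le\sum_\tau\|x_\tau\|=\langle x,A^*y\rangle\le\sqrt{N(w)}\;\sigma_{j+1}.\qquad\square$$

For example, take $A=I+(\kappa-1)\mathbf 1\mathbf 1^*/n$, whose rows and columns all have the same norm. Every paving with blocks of up to $n/2$ rows has $N\ge\kappa^2/4$. Two pavings with blocks of at most twelve rows achieve $N=O(n\log^2n)$ and $W=O(n)$, uniformly in $\kappa$.

Next we show that the factor $h^2$ in Theorem 2 is necessary.

**Theorem 8.** *Let $A$ be the square matrix with rows $a_0=ne_0$ and $a_i=\sqrt n\,e_0+e_i$ for $1\le i\le n$. Then $\lambda_k/\sigma^2\le3n/k$ for every $k\ge1$. However, admissible weights on any $m$-fold paving with blocks of at most $s\le n$ rows satisfy*
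$$N(w)\ge\frac{2n}{15s}L^2,\qquad L=\Big\lfloor\frac{\log(n/s)}{\log(4m)}\Big\rfloor .$$

*Proof.* The matrix $A^*A$ has the eigenvalue $1$ with multiplicity $n-1$. Its other two eigenvalues have product $n^2$ and sum $2n^2+1$. So all eigenvalues but the largest lie in $[1/3,1]$, which proves the first claim.

Assume $L\ge1$. We assign integer levels $\eta_i$ to the rows $i\ge1$ and $\eta_\tau$ to the blocks.

- The blocks containing row $0$, and all their rows, get level $0$.
- For $t=1,\dots,L-1$ in turn, an unassigned block $\tau$ gets level $t$ if $\sum_{i\in\tau,\ \eta_i<t}(t-\eta_i)^2\ge s$. Its unassigned rows then get level $t$.
- All remaining blocks and rows get level $L$.

Always $\eta_i\le\eta_\tau$ for $i\in\tau$. A block of level $t\ge1$ satisfies $\sum_{i\in\tau}(t-1-\eta_i)_+^2<s$, since it was not assigned earlier. The triangle inequality gives
$$\sum_{i\in\tau\setminus\{0\}}(\eta_\tau-\eta_i)^2\le4s .$$
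This also holds for blocks of level $0$.

Let $n_t$ be the number of rows of level $t$, so that $n_0\le ms$. Each row lies in $m$ blocks. For $1\le t<L$, at most $(m/s)\sum_{l<t}n_l(t-l)^2$ blocks therefore get level $t$, and
$$n_t\le m\sum_{l<t}n_l(t-l)^2 .$$
Since $m\sum_{j\ge1}j^2(4m)^{-j}<1$, induction gives $n_t\le ms(4m)^t$ for $t<L$. So at most $s(4m)^L/3\le n/3$ rows have level below $L$.

Let $x=(0,\eta_1,\dots,\eta_n)$. Then $\|x\|^2\ge2nL^2/3$. For a block $\tau$, define $z$ by $z_0=\eta_\tau/\sqrt n$, by $z_i=\eta_i-\eta_\tau$ for $i\in\tau\setminus\{0\}$, and by zero elsewhere. Then $A_\tau z=A_\tau x$, so
$$\|P_\tau x\|^2\le\|z\|^2\le L^2/n+4s\le5s .$$
Admissibility now gives $2nL^2/3\le5sN(w)$. $\square$

**Remark.** The bound on $W$ cannot be improved in the worst case by any family of blocks. Let $A$ be square with $AA^*=I-(1-\sigma^2)\mathbf 1\mathbf 1^*/n$, where $0<\sigma\le1$. Theorem 2 gives $W\le1+11n/(k\sigma)$.

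Blocks of at most $s\le n/2$ rows satisfy $P_\tau\preceq2M_\tau$. Put $D_i=\sum_{\tau\ni i}w_\tau$. Admissibility implies $2\operatorname{diag}(D_i)\succeq(AA^*)^{-1}\succeq\mathbf 1\mathbf 1^*/(n\sigma^2)$, and thus $\sum_i1/D_i\le2n\sigma^2$. By Jensen's inequality,
$$sW(w)\ge\sum_i\sqrt{D_i}\ge\frac{n}{\sqrt2\,\sigma}.$$

## 6. Summary of Approaches

**Arbitrary systems.** Two row pavings and two column pavings remove the $k$ largest singular values from the rate. Relative to volume sampling, the plain method loses a squared logarithm, and no fixed number of pavings avoids this. With momentum each digit costs $O(1+\bar\kappa_k)$ epochs.

**Incoherent rows.** Two pavings arranged on an expander attain the volume sampling rate, up to a constant, under uniform sampling.

**Incoherent and redundant rows.** If the ordinary leverage scores are also small, as they may be in a tall system, one row paving suffices.

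**Independent rows or columns.** One paving remains limited by $\sigma_1$ when the leading singular vector is spread out. For a least squares problem of full column rank, it is therefore the column step that most needs a second paving.

## 7. Related Work and Discussion

Pavings entered the analysis of block Kaczmarz methods in [NT14] and were applied to least squares in [NZZ15]. Rates governed by the spectral tail were obtained for volume sampling in [RK20, MDK20] and made efficient in [DY24, DLNR25, DNRY25]. Subspace-constrained methods [LR24] remove leading singular values in another way, by enforcing one common set of equations at every step. In the present terms, those rows belong to every block. Methods that use only matrix–vector products need $\Omega(k)$ products to handle $k$ large singular values [DLNR25, DEM26].

Overlap is a classical device in Schwarz methods, and replicating rows has been used to speed up the block Cimmino method [DLRT23]. The tree in Section 3 is reminiscent of tournament pivoting [DGGX15]. Its level-by-level estimate resembles the analysis of hierarchical bases [Yse86], where a squared logarithm also arises. Placing cells on the edges of a graph follows Tanner's construction of codes [Tan81]. Lemma 3 is known up to constants, since it follows from the deterministic sparsification result in [CNW16]. Our proof uses the barrier method of [BSS12].

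To our knowledge, Theorems 2 and 5 give the first spectral tail rates for a bounded number of partitions of the original rows, and the matching lower bounds are new. It remains open whether cyclic sweeps through two pavings can match Theorem 5. The blocks used here may be badly conditioned, so their behavior in finite precision also needs study.

## Appendix. Proof of Intermediate Results

*Proof of Lemma 3.* Put $\lambda=\lambda_k(B)$. If $\lambda=0$, take a basis of the row space from among the rows. Assume $\lambda>0$.

For a set $R$, let $F=B(I-B_R^\dagger B_R)$ have rows $f_i$, and let $C=F^*F$. Call $(R,t)$ *good* if
$$\lambda I-tC\succ0\qquad\text{and}\qquad\phi(R,t):=\operatorname{tr}\big(C(\lambda I-tC)^{-1}\big)<2k .$$
The pair $(\emptyset,-1)$ is good, because $\sum_i\sigma_i(B)^2/(\sigma_i(B)^2+\lambda)<k+k$.

Put $\delta=1/(2k)$. We show that if $(R,t)$ is good and $F\ne0$, then $(R\cup\{i\},t+\delta)$ is good for some $i$. After at most $4k$ steps either $F=0$ or $t=1$, and in both cases $C\preceq\lambda I$.

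Let $c_j$ be the eigenvalues of $C$, and put $\omega_j=c_j/(\lambda-tc_j)$. Then $\phi=\sum\omega_j<1/\delta$, so
$$\lambda-(t+\delta)c_j=(\lambda-tc_j)(1-\delta\omega_j)>0 .$$
Thus $Y=(\lambda I-(t+\delta)C)^{-1}$ is positive definite. The eigenvalues $\omega_j'$ of $CY$ satisfy $\omega_j'=\omega_j+\delta\omega_j\omega_j'$. With $a=\sum\omega_j\omega_j'$ we obtain $\operatorname{tr}(CY)=\phi+\delta a$. By Cauchy–Schwarz,
$$\operatorname{tr}(CYCY)=a+\delta\sum_j\omega_j\omega_j'^2\ge a+\frac{\delta a^2}{\phi}=\frac a\phi\operatorname{tr}(CY)\ge\delta a\operatorname{tr}(CY).$$
Since $\sum_if_if_i^*=C$, some nonzero $f=f_i$ satisfies $f^*YCYf\ge\delta a\,f^*Yf$.

Adding this row replaces $C$ by $QCQ$, where $Q$ is the orthogonal projection onto $f^\perp$. The matrix $\lambda I-(t+\delta)QCQ=QY^{-1}Q+\lambda(I-Q)$ is positive definite. Its inverse, compressed to $f^\perp$, equals $Y-Yff^*Y/(f^*Yf)$. Therefore
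$$\phi(R\cup\{i\},t+\delta)=\operatorname{tr}(CY)-\frac{f^*YCYf}{f^*Yf}\le\phi<2k.\qquad\square$$

*Proof of Lemma 6.* Write $V_E=\sum_{i\in E}\psi_i\psi_i^*$. We halve every cell $\log_2q$ times. Suppose that a cell $E$ obtained after $j$ rounds satisfies $2^jV_E\preceq2I$.

For $i\in E$, let $\xi_i$ equal $2^{j/2}(\psi_i,0)$ or $2^{j/2}(0,\psi_i)$, independently and with equal probability. The expected sum of outer products is $2^{j-1}(V_E\oplus V_E)\preceq I$, and $\|\xi_i\|^2\le2^j\epsilon\le1$. By (6), $E$ splits into two parts $E'$, each satisfying
$$2^{j+1}V_{E'}-2^jV_E\preceq6\sqrt{2^j\epsilon}\,I .$$
The two left sides sum to zero, so both have norm at most $6\sqrt{2^j\epsilon}$. Over all rounds these errors total at most $15\sqrt{q\epsilon}\le1$. This maintains the hypothesis $2^jV_E\preceq2I$ and proves the lemma. $\square$
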